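# Error Bounds of Imitating Non-Markov Policies and Environments in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Tabular imitation fits a Markov policy or environment model to trajectories that need not be Markov, and the approximation error then compounds. Behavioral cloning can multiply it by the horizon $H$. Adversarial occupancy matching returns the same environment model as behavioral cloning. A constant factor is attainable by exhaustive search, but the best known polynomial-time factor is $O(\sqrt H)$, and it requires bounded logits.

We give a polynomial-time algorithm with factor $O(\log^2 H)$ in squared Hellinger distance. It uses only offline trajectories, makes no assumption on their distribution, and returns a stationary policy and a stationary environment model. Its discriminator searches for correlation between the past and the future of a state. We derive value bounds for imitating both policies and environments. On instances where behavioral cloning loses a quadratic function of the horizon, our loss is linear up to logarithms.

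## 1 Introduction

An imitator is trained one step at a time but is used for many steps, so its errors can compound [20]. This affects policies learned from demonstrations and simulators learned from logged transitions.

Xu, Li and Yu [22] treated the two tasks together. They bounded the value error quadratically in the horizon for behavioral cloning (BC), and linearly for generative adversarial imitation learning (GAIL) [9]. The linear bound assumes that the adversarial objective has been made small. They left open the roles of approximation error and of computation.

Later work showed that these two issues decide whether errors compound. Without approximation error, log-loss BC already estimates the trajectory distribution with no horizon factor [6]. With approximation error, it can multiply the best-in-class error by $H$, while an exhaustive search loses only a constant [19]. For bounded binary log-linear models, a polynomial-time learner achieves the factor $O(\sqrt H)$, and this is optimal for proper learners given general features [14]. For the tabular models of [22], these results leave a gap between a constant and a power of $H$.

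This paper closes that gap up to logarithms. Let OPT be the squared Hellinger distance from the data distribution to the nearest tabular policy–model pair. We find a pair at squared distance $O(\log^2H)\cdot\mathrm{OPT}+\epsilon$ in polynomial time.

| Method | Factor on OPT | Time | Condition on the models |
|---|---|---|---|
| BC; GAIL for environments (Propositions 1, 2) | $\Omega(H)$ | polynomial | none |
| $\rho$-estimator [1, 19] | $O(1)$ | exhaustive search | none |
| Jiang et al. [14] | $O(\sqrt H)$ | polynomial | binary outputs, bounded logits |
| **This paper** | $O(\log^2H)$ | polynomial | none beyond being tabular |

For environments, the result also qualifies the proposal of [22]. Even an exact match of the state–action–next-state distribution can leave a quadratic evaluation error. A discriminator that sees the past and the future of each state reduces this error to nearly linear.

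## 2 Background

### 2.1 Decision Processes

The observed state space $\mathcal S$ and the action space $\mathcal A$ are finite. A trajectory is $(s_0,a_0,\dots,a_{H-1},s_H)$, where $H$ plays the role of the effective horizon $1/(1-\gamma)$ in [22]. A policy $\pi$ draws the actions. An environment $M$ draws the states, including $s_0$.

Both may depend on the whole history, which allows for hidden state. We call them *tabular* if they have the forms $\pi(a\mid s)$ and $M(s'\mid s,a)$. Their trajectory law is $P^{\pi,M}$.

The return $R$ is any function of the trajectory with values in $[0,H]$. Its mean is $V_\pi^M$. Its standard deviation under $\pi$ in the true environment $M^*$ is $\mathrm{sd}_\pi$.

Write $D^2(P,Q)=\sum_x(\sqrt{P(x)}-\sqrt{Q(x)})^2$. We use the following standard facts: $D$ is a metric, $D^2$ is convex and obeys data processing, and $D^2\le\min\{2D_{\rm TV},D_{\rm KL},\chi^2\}$.

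Since $P-Q=2\sqrt P(\sqrt P-\sqrt Q)-(\sqrt P-\sqrt Q)^2$, centering $R$ and applying Cauchy–Schwarz gives

$$|\mathbb E_PR-\mathbb E_QR|\le 2\sqrt{\mathrm{Var}_P(R)}\,D(P,Q)+H\,D^2(P,Q).\tag{1}$$

### 2.2 Imitation with Approximation Error

The learner receives independent trajectories from $P^*=P^{\pi_D,M^*}$, where $\pi_D$ is the expert or the data-collecting policy. Neither $\pi_D$ nor $M^*$ is known. The approximation error is

$$\mathrm{OPT}=\min_{\pi,M\text{ tabular}}D^2(P^*,P^{\pi,M}).$$

For example, $\mathrm{OPT}\le2\eta$ if each episode follows a tabular pair with probability $1-\eta$ and is otherwise arbitrary.

**Behavioral cloning** maximizes the one-step likelihood, so it returns conditional frequencies. **GAIL for environments** [22] matches the distribution of $(s,a,s')$ under $\pi_D$.

## 3 Related Work

Minimax rates for imitation without approximation error are studied in [17, 18, 6]. Rohatgi et al. [19] introduced the Hellinger benchmark used here. They obtain a constant factor from the $\rho$-estimator [1] and show that next-token objectives lose $\Omega(H)$. They also give a cryptographic lower bound of $e^{(\log H)^{1-\Omega(1)}}$ for general log-linear models.

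Jiang et al. [14] obtain $O(\min\{d,\sqrt H\})$ for bounded binary log-linear models of dimension $d$. They rule out $o(\sqrt H)$ for proper learners unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Their features are arbitrary, so our theorem does not subsume theirs. It shows that neither hardness result extends to tabular models. Horizon-free approximation is also possible against a KL benchmark [23], but that benchmark can be much larger than OPT.

In robust statistics, removing outliers by quadratic scores is a standard technique [5]. Robust learners for Bayesian networks [3, 4] require balanced conditional probabilities and a lower bound on the probability of every parent configuration. Learning from untrusted batches [16, 12] treats independent, identically distributed symbols. In their settings these works give errors nearly linear in the corruption rate in total variation, which a Hellinger bound does not imply. To our knowledge, no earlier polynomial-time algorithm has a subpolynomial factor for all Markov chains.

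Our proof borrows several ideas:

- Ibragimov's dyadic argument for weakly correlated sums [10];
- the forward–backward martingale decomposition of Lyons and Zheng [15];
- the round-or-cut scheme [2] and the boosting potential of [21];
- threshold rounding for submodular covering [11];
- Hellinger subadditivity [13, 7], of which Lemma 1 is a variant.

## 4 Bounds on Imitating Policies

### 4.1 Imitating Policies with Behavioral Cloning

A small approximation error is enough to produce a quadratic value gap.

**Proposition 1.** *For $0<\eta\le1/(2H)$, there is an instance with two states, two actions, $\mathrm{OPT}\le2\eta$ and $\mathrm{sd}_{\pi_D}=0$ on which BC with infinite data has value gap at least $\eta H(H-1)/8$.*

The proof is in Appendix C.

### 4.2 Imitating Policies with Adversarial Screening

A tabular pair is a Markov chain on the alternating sequence $s_0,(s_0,a_0),s_1,\dots$. We therefore state the main result for chains.

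**Theorem 1 (Agnostic learning of Markov chains).** *Let $\mathcal X$ be finite. Let $\mathcal P$ be either the class of all Markov laws on $\mathcal X^{n+1}$, or the subclass with a time-independent kernel. There is an algorithm with the following guarantee for every distribution $P^*$ on $\mathcal X^{n+1}$ and all $\epsilon,\delta\in(0,1)$. It uses $\mathrm{poly}(|\mathcal X|,n,1/\epsilon,\log(1/\delta))$ samples and time, and with probability at least $1-\delta$ it returns $\hat P\in\mathcal P$ with*

$$D^2(P^*,\hat P)\le C\log^2(2n)\,\min_{P\in\mathcal P}D^2(P^*,P)+\epsilon .$$

*Here $C$ is an absolute constant.*

The proof is in Appendix B. It needs no mixing and no lower bound on transition or visitation probabilities.

We now describe the algorithm. By appending a dummy symbol, assume $n=2^L$ with $L\ge1$, and let $N=|\mathcal X|$. For $0<h<n$, let $\ell_h$ be the largest power of two dividing $h$. Then $[h-\ell_h,h+\ell_h]$ is the dyadic interval with midpoint $h$.

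**Cutting paths.** At time $h$, a path $x\sim P^*$ survives with probability $\omega_h(x_{h-\ell_h},\dots,x_h)$, using an independent coin. Otherwise it is cut. Put $w_t=\prod_{h\le t}\omega_h$, with $w_0=1$.

For $0\le t<n$, define $e_t=(y_t,y'_{t+1})$ to be $(x_t,x_{t+1})$ if the path survives through time $t$, and $(\dagger,\dagger)$ otherwise. Thus $y'_h$ and $y_h$ are the states just before and just after the coin at time $h$.

**The discriminator.** Let $\phi_h(x)$ be the indicator vector of the triples $(t,x_t,x_{t+1})$ with $h-\ell_h\le t<h$. Let $\psi_h$ be the indicator vector of the pairs $(t,e_t)$ with $h\le t<h+\ell_h$. For $o\in\mathcal X$, $f=\langle\mathbf a,\phi_h\rangle$ and $g=\langle\mathbf c,\psi_h\rangle$, define the quadratic form

$$T_{h,o}(\mathbf a,\mathbf c)=\Pr(y_h=o)\,\big[\,2\,\mathrm{Cov}(f,g)-\tau\,\mathrm{Var}f-\tau\,\mathrm{Var}\,g\,\big].\tag{2}$$

The moments are conditional on $y_h=o$. A positive value means that the past and the future of $o$ have correlation above $\tau$.

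**Scores.** A *score at time $h$* is a function

$$\sigma(x)=\mathbb 1\{x_h=o\}\,\phi_h(x)^\top U\phi_h(x),\qquad o\in\mathcal X,\quad U\succeq0,\quad \mathrm{tr}\,U\le1/n .$$

Scores take values in $[0,1]$. If $\|\mathbf a\|_2\le1$ and $f$ has conditional mean $\bar f$ and conditional variance $v$, then

$$\sigma_f(x)=\mathbb 1\{x_h=o\}\,\frac{(f-\bar f)^2+v}{5n^2N^2}\tag{3}$$

is a score. Indeed, $|\bar f|\le\sqrt n$ and $v\le n$, and the constant $1$ equals $\langle\mathbf b,\phi_h\rangle$ for a vector $\mathbf b$ of norm $N$. The matrix of the numerator therefore has trace at most $(1+\sqrt nN)^2+nN^2\le5nN^2$.

For an accuracy $\varepsilon\in(0,1)$, set

$$\tau=\frac1{4L},\qquad\kappa=\frac{\tau^2}{384},\qquad\lambda=\frac{\varepsilon}{N^3n^6},\qquad\zeta=\frac{\kappa\lambda^2}{40n^3N^2}.$$

**Algorithm 1 (Adversarial screening).** The algorithm maintains a *suspicion* function $u:\mathcal X^{n+1}\to[0,1]$. For $\Lambda=\varepsilon,2\varepsilon,4\varepsilon,\dots$ up to $12$, set $u\equiv0$ and run at most $\lfloor\zeta^{-2}\rfloor+1$ rounds of the following steps.

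1. *Budget.* Either verify $\mathbb Eu\le3\Lambda$ and continue, or verify $\mathbb Eu\ge2\Lambda$, replace $u$ by $\max\{0,u-\zeta\}$, and end the round.
2. *Screen.* Reset every $\omega_h$ to $1$. For $h=1,\dots,n-1$ in order, repeat the following.
   - Either find a score $\sigma$ at time $h$ with $\mathbb E[w_h\sigma(u-\kappa)]\ge\zeta$, and replace $\omega_h$ by $(1-\sigma)\omega_h$;
   - or verify that this expectation is at most $2\zeta$ for all scores at time $h$, and move to the next $h$.
3. *Discriminate.*
   - Either verify that every $T_{h,o}$ is at most $2\lambda$ on unit vectors, and **output** the chain with the initial law of the data and kernels $\hat P_t(o'\mid o)\propto\mathbb E[w_t\mathbb 1\{x_t=o,\,x_{t+1}=o'\}]$;
   - or find $h,o$ and a unit vector $(\mathbf a,\mathbf c)$ with $T_{h,o}(\mathbf a,\mathbf c)\ge\lambda$, and replace $u$ by $\min\{1,u+\zeta w_h\sigma_f\}$.

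In each step the two alternatives overlap, so a valid one can be chosen from sample estimates. Output rows of zero weight are arbitrary. A final convex program makes the kernel time-independent (Appendix B.5).

The analysis rests on two facts. If the test passes, each of the $L$ dyadic scales inflates the error by $1+O(\tau)$, so the total inflation is constant. If it fails, an $\Omega(\tau^2)$ share of the score falls on paths that depart from the best chain. Screening then cuts only $O(\tau^{-2})$ times the mass of those paths. Each $\omega_h$ reads only its own window so that later cuts cannot create the correlations being tested.

Let $(\hat\pi,\hat M)$ be the tabular pair that Theorem 1 produces from the alternating sequence, and put

$$\Delta=C\log^2(4H)\,\mathrm{OPT}+\epsilon .$$

**Corollary 1.** *With probability at least $1-\delta$, we have $D^2(P^{\pi_D,M^*},P^{\hat\pi,M^*})\le36\Delta$. Consequently, for every return,*

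$$|V^{M^*}_{\pi_D}-V^{M^*}_{\hat\pi}|\le12\,\mathrm{sd}_{\pi_D}\sqrt\Delta+36H\Delta .$$

The proof is in Appendix C. The policy is evaluated in the true environment, with which the learner never interacts. On the instance of Proposition 1, taking $\epsilon=\eta$ gives a value gap of $O(\eta H\log^2H)$.

## 5 Bounds on Imitating Environments

We judge a model by its evaluation error $|V_\pi^{M^*}-V_\pi^{\hat M}|$. Say that $\pi$ is *$W$-covered* if $P^{\pi,M^*}\le WP^*$. Some condition on whole trajectories is needed, because the data do not constrain $M^*$ on histories that they never contain.

### 5.1 Imitating Environments with Behavioral Cloning and GAIL

**Proposition 2.** *For $H\ge4$ and $0<\eta\le1/(2H)$, there are a three-state instance with $\mathrm{OPT}\le2\eta$, a tabular model $M'$, and a $2$-covered policy $\pi$ with $\mathrm{sd}_\pi\le H\sqrt\eta$ such that:*

1. *under $\pi_D$, the law of $(s_t,a_t,s_{t+1})$ is the same in $M'$ and $M^*$ for every $t$;*
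2. $V_\pi^{M^*}-V_\pi^{M'}\ge\eta H(H-3)/4$.

The proof is in Appendix C. By the first item, $M'$ is the solution of both BC and GAIL on all visited pairs, and its GAIL divergence is zero. No method that sees only one-step distributions can tell $M^*$ from $M'$. This is consistent with [22], where the true environment is Markov and the evaluated policy is charged for its divergence from $\pi_D$.

### 5.2 Imitating Environments with Adversarial Screening

**Theorem 2.** *With probability at least $1-\delta$, the following bounds hold simultaneously for all returns and all policies $\pi$.*

1. *If $\pi$ is $W$-covered, then*
$$|V_\pi^{M^*}-V_\pi^{\hat M}|\le12\,\mathrm{sd}_\pi\sqrt{W\Delta}+36HW\Delta .$$
2. *If $D_{\rm KL}(\pi,\pi_D)\le\epsilon_\pi$ after every history, then*
$$D^2(P^{\pi,M^*},P^{\pi,\hat M})\le72\Delta+24H\epsilon_\pi .$$

The proof is in Appendix C. On the instance of Proposition 2, taking $\epsilon=\eta$ gives error $O(\eta H\log^2H)$, against $\Omega(\eta H^2)$ for BC and GAIL. Because the bound is uniform over policies, it also applies to a covered policy that was optimized inside $\hat M$.

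## 6 Conclusion

For tabular policies and environments, a polynomial-time offline learner can limit the compounding of approximation error to a factor $O(\log^2H)$. Matching one-step distributions cannot achieve this, whereas testing the Markov property at all dyadic scales can.

The time and sample bounds are polynomials of high degree, which we have not optimized. We do not know whether the logarithms are necessary, or whether a comparable guarantee holds with OPT measured in total variation.

## A Analysis of Hellinger Distance along a Trajectory

Let $P,Q$ be laws of a finite sequence, specified by conditional kernels. Put

$$d_t^2=D^2\big(P(\cdot\mid x_{<t}),Q(\cdot\mid x_{<t})\big),\qquad G_{P,Q}(x)=\sum_{t\ge0}d_t^2 .$$

The term $t=0$ compares the initial laws.

**Lemma 1.** *With $G=G_{P,Q}$,*

$$\tfrac13\,\mathbb E_P\min\{1,G\}\le D^2(P,Q)\le12\,\mathbb E_P\min\{1,G\}.$$

*Proof.* The geometric mean of the two kernels at step $t$ has mass $1-d_t^2/2\le e^{-d_t^2/2}$. Summing out the coordinates from last to first gives $\sum_x\sqrt{PQ}\,e^{G/2}\le1$. Hence

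$$\sum_x\sqrt{PQ}\,G\le2\Big(1-\sum_x\sqrt{PQ}\Big)=D^2(P,Q).$$

The lower bound follows from $P\le2\sqrt{PQ}+(\sqrt P-\sqrt Q)^2$.

For the upper bound, let $Q'$ use the kernel of $Q$ at step $t$ if $d_0^2+\dots+d_t^2\le1/2$, and the kernel of $P$ otherwise. Then $G'=G_{P,Q'}=\sum_t d_t'^2$ satisfies $G'\le\min\{G,1/2\}$. Telescope $\sum\sqrt{PQ'}$ over prefixes and use $Q'\le2P+2(\sqrt P-\sqrt{Q'})^2$:

$$D^2(P,Q')=\sum_t\sum_{x_{<t}}\sqrt{P(x_{<t})Q'(x_{<t})}\;d_t'^2\le\frac{\mathbb E_PG'+\mathbb E_{Q'}G'}2\le\frac32\mathbb E_PG'+\frac12D^2(P,Q').$$

Thus $D^2(P,Q')\le3\,\mathbb E_PG'$. The laws $Q$ and $Q'$ agree pointwise on $\Omega=\{G\le1/2\}$, so

$$D^2(P,Q)\le\sum_\Omega(\sqrt P-\sqrt{Q'})^2+P(\Omega^c)+Q'(\Omega^c)\le2D^2(P,Q')+3P(\Omega^c).$$

Each of the last two terms is at most $6\,\mathbb E_P\min\{1,G\}$. ∎

## B Analysis of Adversarial Screening

Throughout, $O(\cdot)$ hides absolute constants.

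### B.1 When Conditional Frequencies Are Accurate

Let $Y=(Y_0,\dots,Y_k)$ have law $\mu$. Its *Markov projection* is the Markov law with the same consecutive-pair marginals.

For a $\{0,1\}$-valued function $\varphi(Y)$, write $\chi(Z)=\mathbb E\big[\mathbb E[\varphi\mid Z]^2\big]$. Define the *energy*

$$\mathcal E(\varphi)=\sum_j\Big[\chi(Y_j,Y_{j+1})-\tfrac12\chi(Y_j)-\tfrac12\chi(Y_{j+1})\Big].$$

Call $\mu$ *$\theta$-stable* if $\mathcal E(\varphi)\le2\,\mathbb E\varphi+\theta$ for every such $\varphi$. With

$$\alpha_j=\mathbb E[\varphi\mid Y_j],\qquad\xi_j=\mathbb E[\varphi\mid Y_j,Y_{j+1}]-\alpha_j,\qquad\bar\xi_j=\mathbb E[\varphi\mid Y_j,Y_{j+1}]-\alpha_{j+1},$$

we have $\mathcal E(\varphi)=\frac12\sum_j\mathbb E[\xi_j^2+\bar\xi_j^2]$.

Every Markov law is $0$-stable. In that case the $\xi_j$ are orthogonal and $\mathbb E[\varphi\xi_j]=\mathbb E\xi_j^2$, so Bessel's inequality gives $\sum_j\mathbb E\xi_j^2\le\mathbb E\varphi$. The same holds for the $\bar\xi_j$.

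**Lemma 2.** *Let $\mu$ be $\theta$-stable, with Markov projection $Q$ and marginals $m_j$. Let $P$ be any Markov law, and put $\eta'=D^2(\mu,P)+\theta$. There is a set $B$ of time–state pairs such that*

$$Q(\text{hit }B)+\sum_{(j,o)\notin B}m_j(o)\,D^2\big(Q_j(\cdot\mid o),P_j(\cdot\mid o)\big)=O(\eta').\tag{4}$$

*Consequently, $D^2(Q,P)=O(\eta')$.*

*Proof.* Take $\varphi=\mathbb 1\{\mu>4P\}$. Where $\varphi=1$, we have

$$\mu\le4(\sqrt\mu-\sqrt P)^2\qquad\text{and}\qquad P\le(\sqrt\mu-\sqrt P)^2.\tag{5}$$

Hence $\mathbb E\varphi$ and $\mathcal E=\mathcal E(\varphi)$ are $O(\eta')$. Let $B=\{(j,o):\alpha_j(o)>1/2\}$, with $\alpha_j(o)=0$ at states of zero mass.

*Hitting probability.* Along any path of positive $Q$-probability,

$$\alpha_j=\alpha_0+\sum_{i<j}\xi_i-\sum_{i<j}\bar\xi_i .$$

Under $Q$, the $\xi_i$ are martingale differences, and the $\bar\xi_i$ are martingale differences in reversed time. Their second moments are the same as under $\mu$. Write the last sum as a difference of two tail sums. Doob's inequality then gives

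$$\mathbb E_Q\max_j\alpha_j^2\le3\,(\mathbb E\varphi+8\mathcal E+32\mathcal E).$$

By Markov's inequality, $Q(\text{hit }B)=O(\eta')$.

*Kernels outside $B$.* Let $\nu=(1-\varphi)\mu$, with total mass $|\nu|$. If $|\nu|=0$, the sum in (4) vanishes, so assume $|\nu|>0$. For $(j,o)\notin B$ of positive mass, the one-step kernel of $\nu$ is

$$\nu_j(o'\mid o)=Q_j(o'\mid o)\Big(1-\frac{\xi_j(o,o')}{1-\alpha_j(o)}\Big).$$

Since $D^2\le\chi^2$ and $1-\alpha_j(o)\ge1/2$,

$$\sum_{(j,o)\notin B}m_j(o)\,D^2\big(\nu_j(\cdot\mid o),Q_j(\cdot\mid o)\big)\le4\sum_j\mathbb E\xi_j^2\le8\mathcal E .\tag{6}$$

Outside $B$ we also have $m_j(o)\le2\nu(Y_j=o)$. Because $P$ is Markov, the chain rule and convexity of KL give

$$\sum_{(j,o)\notin B}m_j(o)\,D^2\big(\nu_j(\cdot\mid o),P_j(\cdot\mid o)\big)\le2|\nu|\,D_{\rm KL}\Big(\frac\nu{|\nu|},P\Big)\le2\sum\Big(\nu\log\frac\nu P-\nu+P\Big).$$

The last step uses $-|\nu|\log|\nu|\le1-|\nu|$.

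Now $\nu\le4P$, and $r\log r-r+1\le(r-1)^2\le9(\sqrt r-1)^2$ for $0\le r\le4$. The right side is therefore at most $18\sum(\sqrt\nu-\sqrt P)^2$, which is at most $18D^2(\mu,P)$ by (5). Combining this with (6) by the triangle inequality proves (4).

Finally, the initial laws of $Q$ and $P$ are within squared distance $D^2(\mu,P)$. So $\mathbb E_Q\min\{1,G_{Q,P}\}=O(\eta')$, and Lemma 1 applies. ∎

### B.2 A Passed Test Implies Stability

From now on, $Y=(y_0,y_1',y_1,y_2',\dots,y_{n-1},y_n')$ is the cut path and $\mu$ is its law. Let $\beta_h=\Pr(y_h\ne y_h')$. The total cut mass is $\beta=\sum_h\beta_h=\mathbb E[1-w_{n-1}]$.

**Lemma 3.** *If every $T_{h,o}$ is at most $2\lambda$ on unit vectors, then $\mu$ is $(3\beta+2\varepsilon)$-stable.*

*Proof.* Fix $\varphi$. The quantity $\mathbb E\varphi-\chi(Z)$ is the least mean squared error of predicting $\varphi$ from $Z$. Hence, if $Z'$ equals a function of $Z$ except with probability $p$, then $\chi(Z')\le\chi(Z)+p$. This gives

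$$|\chi(y_h')-\chi(y_h)|\le\beta_h .$$

It also shows that the steps $(y_h',y_h)$ contribute at most $\beta$ to the energy. It remains to bound the contribution of the steps $e_t$.

Put $\mathcal J(A)=2\,\mathbb E[\varphi A]-\mathbb EA^2$. Then $\mathcal J(A)\le\mathbb E\varphi$, and the maximum of $\mathcal J$ over functions of $Z$ is $\chi(Z)$. For a dyadic interval $J=[i,j]$ of length $2^k$, define

$$I_J=\max\Big\{\mathcal J(A):\ A=\sum_{t=i}^{j-1}r_t(e_t),\ \ \sum_t\|r_t\|_\infty\le5^k\Big\},\qquad E_J=I_J-\tfrac12\chi(y_i)-\tfrac12\chi(y_j').$$

We have $I_J\ge\max\{\chi(y_i),\chi(y_j')\}$. Moreover, $E_{[t,t+1]}$ is exactly the contribution of $e_t$ to the energy.

Let $J$ have midpoint $h$ and halves $J_1,J_2$, with maximizers $A_1,A_2$. Set

$$f=A_1-\mathbb E[A_1\mid y_h],\qquad g=A_2-\mathbb E[A_2\mid y_h].$$

By orthogonality,

$$\mathcal J(f)\ge I_{J_1}-\chi(y_h),\qquad\mathcal J(g)\ge I_{J_2}-\chi(y_h).$$

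On $\{y_h=\dagger\}$ we have $g=0$. On $\{y_h=o\}$, the statistics $A_1,A_2$ have the form tested in (2), and each coefficient vector has squared norm at most $(N^2+1)25^{L-1}$. Summing the test over $o$ and using $25^L\le n^5$ gives

$$\mathbb E(f+g)^2\le(1+\tau)(\mathbb Ef^2+\mathbb Eg^2)+\varepsilon/n .$$

Let $c=1/(1+\tau)$ and $A=\mathbb E[\varphi\mid y_h]+c(f+g)$. This $A$ is feasible for $I_J$, because functions of $y_h$ can be absorbed into $r_h$ and $1+4\cdot5^{k-1}\le5^k$. Therefore

$$I_J\ge\chi(y_h)+c\,\big(I_{J_1}+I_{J_2}-2\chi(y_h)\big)-\varepsilon/n .$$

Put $a_1=I_{J_1}-\chi(y_h')$ and $a_2=I_{J_2}-\chi(y_h)$. Then $0\le a_1\le2E_{J_1}$ and $0\le a_2\le2E_{J_2}$. The last display rearranges to

$$E_J-E_{J_1}-E_{J_2}\ge-(1-c)(a_1+a_2)+\big(c-\tfrac12\big)\big(\chi(y_h')-\chi(y_h)\big)-\varepsilon/n .$$

It follows that

$$E_J\ge(1-2\tau)(E_{J_1}+E_{J_2})-\beta_h-\varepsilon/n .$$

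Iterate over the $L$ levels, noting that each $h$ is a midpoint exactly once. Since $(1-2\tau)^L\ge1/2$,

$$\mathbb E\varphi\ge E_{[0,n]}\ge\tfrac12\sum_tE_{[t,t+1]}-\beta-\varepsilon .$$

Adding the contribution of the steps $(y_h',y_h)$ completes the proof. ∎

### B.3 A Failed Test Locates the Approximation Error

Fix any Markov law $P$ on $\mathcal X^{n+1}$. Put $\eta=D^2(P^*,P)$ and $u^*=\min\{1,G_{P^*,P}\}$. Lemma 1 gives $\mathbb Eu^*\le3\eta$. The function $u^*$ is unknown to the algorithm and does not depend on the cuts.

**Lemma 4.** *For any survival functions $\omega$ as in Section 4.2, if $T_{h,o}(\mathbf a,\mathbf c)\ge\lambda$ for a unit vector $(\mathbf a,\mathbf c)$, then $\mathbb E[w_h\sigma_f(u^*-\kappa)]\ge4\zeta$.*

*Proof.* Write $\mathbb E_o$ for expectation given $y_h=o$, and let $\mathbf x=x_{\le h}$. Let $K_{\mathbf x}$ be the law of $(e_h,\dots,e_{h+\ell_h-1})$ given $\mathbf x$ and $y_h=o$.

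Survival through time $h$ does not change the law of $x_{>h}$ given $\mathbf x$. For $h<t<h+\ell_h$ we have $t-\ell_t\ge h$, so $\omega_t$ reads nothing before time $h$. Thus $K_{\mathbf x}$ is the image of $P^*(x_{>h}\mid\mathbf x)$ under a random map that depends on $\mathbf x$ only through $o$.

Let $K$ be the image of $P(x_{>h}\mid x_h=o)$ under the same map. Data processing and Lemma 1, applied to the conditional laws, give

$$\Gamma(\mathbf x):=D^2(K_{\mathbf x},K)\le12\,\mathbb E[u^*\mid\mathbf x].$$

Let $\bar K=\mathbb E_oK_{\mathbf x}$. The triangle inequality and convexity give $D^2(K_{\mathbf x},\bar K)\le2\Gamma(\mathbf x)+2\,\mathbb E_o\Gamma$.

Let $\tilde f,\tilde g$ be $f,g$ standardized under $\mathbb E_o$. Since $T_{h,o}>0$, both variances are positive and $\mathbb E_o[\tilde f\tilde g]\ge\tau$. Using $\mathbb E_o\tilde f=0$ and then Cauchy–Schwarz,

$$\tau\le\mathbb E_o\Big[\tilde f\sum\tilde g\,\big(\sqrt{K_{\mathbf x}}-\sqrt{\bar K}\big)\big(\sqrt{K_{\mathbf x}}+\sqrt{\bar K}\big)\Big]\le2\sqrt{\mathbb E_o\big[\tilde f^2D^2(K_{\mathbf x},\bar K)\big]} .$$

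Therefore

$$\tau^2\le8\,\mathbb E_o[(1+\tilde f^2)\Gamma]\le96\,\mathbb E_o[(1+\tilde f^2)u^*].$$

On $\{x_h=o\}$, the score $\sigma_f$ is proportional to $1+\tilde f^2$, whose $\mathbb E_o$-mean is $2$. Hence

$$\mathbb E[w_h\sigma_fu^*]\ge\frac{\tau^2}{192}\,\mathbb E[w_h\sigma_f]=2\kappa\,\mathbb E[w_h\sigma_f].$$

Let $m=\Pr(y_h=o)$. Since $\mathrm{Var}\,g\le n$, we have $\lambda\le2m\sqrt{vn}$, and so $mv\ge\lambda^2/(4n)$. Thus

$$\kappa\,\mathbb E[w_h\sigma_f]=\frac{2\kappa mv}{5n^2N^2}\ge\frac{\kappa\lambda^2}{10n^3N^2}=4\zeta .\qquad∎$$

### B.4 Proof of Theorem 1 for Time-Dependent Kernels

**Screening.** Each update in Step 2 subtracts $w_h\sigma$ from the current survival weight. Within a round, these decrements sum pointwise to $1-w_{n-1}$. Each has expectation at least $\zeta$, so there are at most $1/\zeta$ updates. Each also satisfies $\kappa\,\mathbb E[w_h\sigma]\le\mathbb E[w_h\sigma u]$. Summing gives

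$$\beta\le\mathbb Eu/\kappa\le3\Lambda/\kappa .\tag{7}$$

Updates at later times do not change $w_h$. All inequalities verified in Step 2 therefore still hold in Step 3.

**Implementation.** The function $u$ is stored as a list of at most $\zeta^{-2}+1$ updates, each involving at most $1/\zeta+1$ scores. So $u$ and all $w_h$ can be evaluated in polynomial time. Each step needs only inverse-polynomial accuracy:

- Step 1 needs one bounded expectation.
- Step 2 needs approximate top eigenvectors of the matrices $\mathbb E[w_h\mathbb 1\{x_h=o\}(u-\kappa)\phi_h\phi_h^\top]$.
- Step 3 needs the same for the matrices of the forms $T_{h,o}$. Their entries are multiples of $p_{ij}-p_ip_j/m$, where $p_i,p_j,p_{ij}$ are probabilities of subevents of $\{y_h=o\}$. This expression is Lipschitz on $\{0\le p_i,p_j\le m\}$, a domain that also contains the empirical frequencies.
- After a failed test, $m\ge\lambda/(2n)$. So $\bar f$ and $v$ can be estimated within their ranges, accurately enough to change $\sigma_f$ by at most $\zeta$ pointwise.
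- The initial law and the weighted frequencies in the output are estimated to total $\ell_1$ error $\varepsilon$.

There are polynomially many estimates, and we use fresh trajectories for each. By Hoeffding's inequality and a union bound, polynomially many samples make them all accurate with probability at least $1-\delta$. We work on this event.

**Termination.** Suppose $\Lambda\ge3\eta$. We claim that every round without output replaces $u$ by the clipping of $u+\zeta p$ to $[0,1]$, where

$$|p|\le1\qquad\text{and}\qquad\mathbb E[p(u^*-u)]\ge\zeta .$$

In Step 1, take $p=-1$ and use $\mathbb Eu-\mathbb Eu^*\ge\Lambda\ge\zeta$. In Step 3, take $p=w_h\sigma$, where $\sigma$ is the estimated score. Lemma 4 gives $\mathbb E[p(u^*-\kappa)]\ge3\zeta$, while Step 2 verified $\mathbb E[p(u-\kappa)]\le2\zeta$. This proves the claim.

Clipping does not increase $|u-u^*|$. Each such round therefore reduces $\mathbb E(u-u^*)^2$ by at least $2\zeta^2-\zeta^2=\zeta^2$. This quantity starts at most at $1$, so an output occurs within the allotted rounds. Hence the algorithm stops with $\Lambda\le\max\{\varepsilon,6\eta\}$, and (7) gives

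$$\beta=O\big(L^2(\eta+\varepsilon)\big).$$

**Accuracy.** Identify a path $x$ with $(x_0,x_1,x_1,\dots,x_{n-1},x_{n-1},x_n)$. This preserves distances and the Markov property. Since $D_{\rm TV}(\mu,P^*)\le\beta$, we have $D^2(\mu,P)\le4\beta+2\eta$. By Lemmas 3 and 2, the Markov projection $Q$ of $\mu$ satisfies

$$D^2(Q,P)=O(\eta+\beta+\varepsilon).$$

The chain $Q$ follows the exact output kernels until it enters $\dagger$, which happens with probability $\beta$. Couple $Q$ with the estimated chain $\hat P$ step by step. Errors in the initial law and in the rows, weighted by the marginals of $Q$, add at most $\varepsilon$ to the probability of disagreement. Thus $D_{\rm TV}(Q,\hat P)\le\beta+\varepsilon$, and

$$D^2(\hat P,P)=O\big(L^2(\eta+\varepsilon)\big).\tag{8}$$

Discard the padding, which cannot increase the distance. Choose $P$ optimal, take $\varepsilon$ to be a small constant multiple of $\epsilon/L^2$, and apply the triangle inequality. ∎

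### B.5 Proof of Theorem 1 for a Time-Independent Kernel

Let $P$ be the best chain with a time-independent kernel. Now let $Q$ denote the unpadded output of Algorithm 1, with marginals $m_t$. The distance $\eta_1=D^2(Q,P)$ is bounded by (8).

For variables $z_t(o)\in[0,1]$ with $0\le t<n$, define

$$F(z)=\mathbb E_Q\max_tz_t(x_t)+\sum_o\max_{q}\sum_{t,t'}q_{tt'}\,\big(1-z_t(o)-z_{t'}(o)\big)_+\,D^2\big(Q_t(\cdot\mid o),Q_{t'}(\cdot\mid o)\big).$$

For each $o$, the inner maximum is over nonnegative matrices $q$ whose $t$-th row sum and $t$-th column sum are at most $m_t(o)$.

The function $F$ is convex and $O(n)$-Lipschitz in the maximum norm. Its first term is computed by dynamic programming over the state and the running maximum. Its other terms are linear programs. The ellipsoid method [8] therefore finds $z$ with $F(z)\le\min F+\varepsilon$ in polynomial time.

Since $Q$ is Markov, it is $0$-stable and is its own Markov projection. Let $B$ be the set that Lemma 2 gives for $Q$ and $P$. The triangle inequality through $P(\cdot\mid o)$ yields

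$$\min F\le F(\mathbb 1_B)\le Q(\text{hit }B)+4\sum_{(t,o)\notin B}m_t(o)\,D^2\big(Q_t(\cdot\mid o),P(\cdot\mid o)\big)=O(\eta_1).$$

Put $B'=\{(t,o):z_t(o)>1/3\}$. Let $\bar Q(\cdot\mid o)$ be the $m_t(o)$-weighted average of $Q_t(\cdot\mid o)$ over the times with $(t,o)\notin B'$. The row is arbitrary if the total weight is zero. Give $\bar Q$ the initial law of $Q$.

On these times take $q_{tt'}=m_t(o)m_{t'}(o)/\sum_{t''}m_{t''}(o)$, where the sum runs over the same times, and take $q_{tt'}=0$ elsewhere. This matrix is feasible, and $1-z_t(o)-z_{t'}(o)\ge1/3$ on its support. Markov's inequality and convexity of $D^2$ give

$$Q(\text{hit }B')+\sum_{(t,o)\notin B'}m_t(o)\,D^2\big(Q_t(\cdot\mid o),\bar Q(\cdot\mid o)\big)\le3F(z).$$

By Lemma 1, $D^2(Q,\bar Q)\le36F(z)=O(\eta_1+\varepsilon)$. Returning $\bar Q$ and applying the triangle inequality completes the proof. ∎

## C Analysis of Imitating Policies and Environments

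### C.1 Proofs of Corollary 1 and Theorem 2

Apply Theorem 1 with $\mathcal X=\mathcal S\cup(\mathcal S\times\mathcal A)$, $n=2H$ and a time-independent kernel. Estimated rows contain only transitions seen in the data. Choose all arbitrary rows to respect the alternation $s\to(s,a)\to s'$. The output is then $P^{\hat\pi,\hat M}$ for a tabular pair, and $D^2(P^*,P^{\hat\pi,\hat M})\le\Delta$.

Split $G_{P^*,P^{\hat\pi,\hat M}}=G_{\rm act}+G_{\rm env}$ into the terms for actions and the terms for states. By Lemma 1, both $\mathbb E_{P^*}\min\{1,G_{\rm act}\}$ and $\mathbb E_{P^*}\min\{1,G_{\rm env}\}$ are at most $3\Delta$.

For the pair $(P^*,P^{\hat\pi,M^*})$, the sum in Lemma 1 is $G_{\rm act}$. Their squared distance is therefore at most $36\Delta$, and (1) gives Corollary 1.

For the pair $(P^{\pi,M^*},P^{\pi,\hat M})$, the sum is $G_{\rm env}$, whatever $\pi$ is. Thus

$$D^2(P^{\pi,M^*},P^{\pi,\hat M})\le12\,\mathbb E_{P^{\pi,M^*}}\min\{1,G_{\rm env}\}.$$

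If $\pi$ is $W$-covered, the expectation is at most $3W\Delta$, and (1) gives the first claim of Theorem 2.

For the second claim, use $P^{\pi,M^*}\le2P^*+2(\sqrt{P^{\pi,M^*}}-\sqrt{P^*})^2$. The KL chain rule gives $D^2(P^{\pi,M^*},P^*)\le H\epsilon_\pi$. The expectation is then at most $6\Delta+2H\epsilon_\pi$. ∎

### C.2 Proof of Proposition 1

The states are *road* and an absorbing state *crash*. The process starts on the road and crashes as soon as an action differs from the first action. The return counts the times $1\le t\le H$ spent on the road.

The expert chooses action $2$ with probability $\eta$ and action $1$ otherwise, and then repeats its choice. Its return is always $H$. The tabular pair "always play $1$, never crash" is within total variation $\eta$ of the data, so $\mathrm{OPT}\le2\eta$.

BC plays action $2$ independently with probability $\eta$ at every step. It has crashed by time $t$ with probability at least

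$$(1-\eta)\big(1-(1-\eta)^{t-1}\big)\ge\eta(t-1)/4 .$$

Summing over $t$ gives the claim. The expert never crashes, so the squared Hellinger error of BC is also at least $\eta(H-1)/4$. ∎

### C.3 Proof of Proposition 2

From a start state, action $1$ leads to lane $A$ and action $2$ leads to lane $B$. Later actions have no effect, and both policies play action $1$ in the lanes. At the start, $\pi_D$ is uniform and $\pi$ plays action $1$, so $\pi$ is $2$-covered. The return counts the times $1\le t\le H$ spent in $A$.

The environment $M^*$ draws a hidden bit that is on with probability $\eta$. If the bit is on, the lane alternates at every step. Otherwise the lane never changes. The model that never changes lanes shows that $\mathrm{OPT}\le2\eta$. The tabular model $M'$ changes lanes independently with probability $\eta$ at each step.

Under $\pi_D$, in both environments, the lane at each time $t\ge1$ is uniform and changes with conditional probability $\eta$. This proves the first item.

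Under $\pi$, we have $V_\pi^{M^*}\ge H-\eta H/2$ and $\mathrm{sd}_\pi^2\le\eta H^2$. On the other hand,

$$H-V_\pi^{M'}=\sum_{t=0}^{H-1}\frac{1-(1-2\eta)^t}2\ge\frac{\eta H(H-1)}4 .$$

Subtracting gives the second item.

Finally, under $M'$ a path both keeps and changes its lane with probability $\Omega(\eta H)$, which never happens under $M^*$. Hence $D^2(P^*,P^{\pi_D,M'})=\Omega(\eta H)$. ∎
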